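\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\AV}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Ideal features for stratification estimators of causal effects:\\ suppressors, instruments, and the limits of optimal adjustment sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a causal diagram, is there one function of the covariates that is always the best to stratify on? We study this question for finite-valued variables, pre-treatment covariates and diagrams with hidden variables. We compare, by asymptotic variance, all features that remove confounding in every positive distribution compatible with the diagram. When the diagram has a measured instrument, the answer is a dichotomy that can be decided in polynomial time. If no covariate is a \emph{suppressor}, an explicit subset of the covariates is optimal among all such features. Otherwise every feature is, in some distribution, worse than another by an arbitrarily large factor, even if the diagram has a uniformly optimal adjustment set. We also construct diagrams with no instrument, and distributions with nearly balanced treatment, in which valid adjustment sets and decision trees explain almost none of the outcome variance while another valid feature explains almost all of it.
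\end{abstract}

\section{Introduction}

\citet{hh} ask which regression, if any, is ideal for estimating an average treatment effect. They stress that the candidates are not only subsets of the covariates. Any function of the covariates, or \emph{feature}, defines a stratification estimator, and a feature can remove or create confounding in ways that its component variables do not.

For subsets, the question has a well-developed graphical answer. Without hidden variables, one adjustment set has the smallest asymptotic variance in every distribution \citep{hpm,rs}. With hidden variables there may be no such set. Conditions for its existence are given by \citet{ssr} and \citet{runge}, and a recent preprint gives a graphical characterization for nonparametric adjustment \citep{uo}. These results compare sets with sets. This paper compares all features, in the discrete setting of Hahn and Herren, and finds that the answer changes.

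Section 2 fixes the setting and describes the competitors, by a graphical test for whether a feature removes confounding. Section 3 presents the two main results. The first, Theorem \ref{thm:ideal}, turns on \emph{suppressors}: covariates that bear on the outcome only in combination with another covariate. In a diagram without suppressors, an explicit set is optimal among all valid features. In a diagram with a suppressor and a measured instrument, no valid feature stays within any constant factor of the best. In every diagram, if some feature is optimal in all distributions, then so is some set. We do not classify the diagrams that have a suppressor but no instrument.

The second result, Theorem \ref{thm:gap}, shows that some of those remaining diagrams have the largest possible gap between sets and features. A uniformly optimal adjustment set exists in them, and no valid decision tree ever improves on it. Yet in certain distributions with nearly balanced treatment it is almost useless, while a valid feature removes almost all of the variance.

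Section 4 gives examples, including one with three binary covariates in which an instrument reduces the variance by an arbitrary factor. Section 5 relates the results to earlier work. The longer proofs are in the appendices.

\section{A formal framework for adjustment by features}

\subsection{Causal diagrams and potential outcomes}

Let $G$ be a directed acyclic graph whose nodes are a binary treatment $Z$, a real outcome $Y$, measured covariates, and latent variables. The only child of $Z$ is $Y$, and $Y$ has no children. Each variable takes finitely many values, at least two. The state spaces of the measured variables are fixed, and those of the latent variables are unrestricted. The covariate vector $X$ ranges over $\X=\prod_v\X_v$, and $X_A$ denotes the variables indexed by a set of nodes $A$.

A \emph{model} assigns to each node a strictly positive table of probabilities given its parents. The potential outcomes $Y^*=(Y^0,Y^1)$ are drawn from the table of $Y$ with $Z$ set to $0$ and to $1$, independently given the other parents, and $Y=Y^Z$.

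Let $G_0$ be $G$ without the arrow $Z\to Y$. With $Y^*$ in place of $Y$, the joint law factorizes over $G_0$. From now on, parents and ancestors are taken in $G_0$. Every node is its own ancestor, and the \emph{family} $\fa(v)$ consists of $v$ and its parents. For a set $A$ of covariates, put
\[
T_A=\an(A\cup\{Z,Y\}).
\]
The \emph{moral graph} $\M_A$ has vertex set $T_A$, and joins two nodes if they lie in $\fa(v)$ for some $v\in T_A$.

\subsection{Features, estimators, and variances}

A \emph{feature} is a random variable $S=s(X)$, and its \emph{strata} are the level sets $E\subseteq\X$ of $s$. We also write $E$ for the event $X\in E$. The stratification estimator averages the treated-minus-control differences within strata, weighted by stratum size. It converges to
\[
\sum_E\Prob(E)\,\tau(E),\qquad \tau(E)=\E(Y\mid Z=1,E)-\E(Y\mid Z=0,E).
\]
Call $S$ \emph{unbiased} in a model if this limit is $\E(Y^1-Y^0)$, and \emph{valid} if it is unbiased in every model. A set $A$ is valid if $X_A$ is.

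Write $\pi(E)=\Prob(Z=1\mid E)$ and $\sigma_z^2(E)=\Var(Y\mid Z=z,E)$. By the delta method the estimator has asymptotic variance
\begin{equation}\label{eq:V}
\AV(S)=\E\left[\frac{\sigma_1^2(S)}{\pi(S)}+\frac{\sigma_0^2(S)}{1-\pi(S)}\right]+\Var\tau(S),
\end{equation}
the familiar expression of \citet{jh}. This is also the criterion used by \citet{rs} to compare adjustment sets.

\begin{definition}
A valid feature $S$ is \emph{ideal} if $\AV(S)\le\AV(S')$ for every valid feature $S'$ and every model.
\end{definition}

Our examples use \emph{degenerate models}, in which tables other than that of $Z$ may contain zeros. Outcomes are bounded and propensities stay away from $0$ and $1$, so \eqref{eq:V} extends continuously to these models when strata of probability zero are omitted. Strict inequalities therefore carry over to all nearby models. If $S$ is valid and the table of $Y$ ignores $Z$, then by Theorem \ref{thm:valid} below,
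\begin{equation}\label{eq:null}
\AV(S)=\E\left[\frac{\Var(Y\mid S)}{\pi(S)(1-\pi(S))}\right].
\end{equation}

\subsection{Which features remove confounding?}

Let $E\subseteq\X$ be nonempty. It \emph{uses} a covariate if membership in $E$ depends on that coordinate, and \emph{pins} the covariate if the coordinate is constant on $E$. Nodes other than covariates count as unused and unpinned. The \emph{blocks} of $E$ form the finest partition of the used covariates across which $E$ is a Cartesian product.

\begin{definition}
Let $A$ be the set of covariates used by $E$. Form the graph $\Gamma(E)$ from $\M_A$ by joining all pairs within each block and deleting the pinned covariates. The set $E$ \emph{passes} if $Z$ and $Y$ lie in different components of $\Gamma(E)$.
\end{definition}

For a stratum of $X_A$, this is the back-door criterion in the moral graph form of \citet{lauritzen}.

\begin{theorem}\label{thm:valid}
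For a feature $S$, the following are equivalent:
\begin{enumerate}
\item every stratum of $S$ passes;
\item $Y^*\ind Z\mid S$ in every model;
\item $S$ is valid.
\end{enumerate}
Moreover, for any fixed latent state spaces, in Lebesgue-almost every model the only unbiased features are the valid ones.
\end{theorem}

The proof is in Appendix \ref{app:valid}. For sets, the equivalence is due to \citet{svr}. The equivalence of 1 and 2 is a graphical form of the structural independence theorem of \citet{g21} and \citet{g24}, and we borrow their device of factoring polynomials. Statement 3 requires, in addition, that biases cannot cancel across strata. The last assertion shows that little is lost by considering only valid features: in almost every model, even an analyst who knows the distribution has no other unbiased choice.

\section{Minimal and ideal statistical control}

\subsection{The fewest strata}

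Features improve on sets neither in identifying the effect nor in the number of strata they need.

\begin{corollary}\label{cor:min}
A valid feature exists if and only if a valid set does. In that case the least number of strata of a valid feature is the minimum of $\prod_{v\in C}|\X_v|$ over valid sets $C$.
\end{corollary}

\begin{proof}
Suppose that $E$ passes, and let $C$ be the set it pins. The graph of any stratum of $X_C$ is a subgraph of $\Gamma(E)$, so $C$ is valid. Also, $E$ contains at most a fraction $1/\prod_{v\in C}|\X_v|$ of $\X$. This gives the lower bound, which a set attains.
\end{proof}

We assume from here on that a valid set exists.

\subsection{Suppressors and the ideal feature}

For a set $A$ of covariates, let $D_A$ be the set of nodes that can be reached from $Y$ in $\M_A$ along paths containing no covariate. The \emph{boundary} $\partial A$ is the set of covariates adjacent to $D_A$ in $\M_A$. It screens $Y^*$ off from the other covariates in $T_A$. Call $A$ \emph{admissible} if $Z\notin D_A$. In that case $\partial A$ is a valid set, and so is the set of all covariates in $T_A$.

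These notions are monotone. If $A\subseteq T_B$, then $D_A\subseteq D_B$ and $\partial A\subseteq\partial B$, and $A$ is admissible whenever $B$ is. In particular, the admissible sets are the subsets of valid sets. We abbreviate $T_{\{v\}}$ and $D_{\{v\}}$ to $T_v$ and $D_v$, and put
\[
N=\partial\varnothing,\qquad O=\{v:\ \{v\}\text{ is admissible and }v\in\partial\{v\}\}.
\]
Then $N$ is valid and $O\cap T_\varnothing=N$. Without latent variables, both $N$ and $O$ are the set of covariate parents of $Y$.

\begin{definition}
A covariate $v$ is a \emph{suppressor} if there is a covariate $u$ such that $\{u,v\}$ is admissible and
\[
v\in\partial\{u,v\},\qquad v\notin\partial\{v\}.
\]
An \emph{instrument} is a covariate that is a parent of $Z$ and is not in $N$.
\end{definition}

The basic example of a suppressor is $v$ in $v\to u\leftarrow U\to Y$, with $U$ latent. It is independent of $Y^*$, but it helps in reading the proxy $u$. The name comes from the analogous phenomenon in linear regression \citep{horst}. Our instruments may be conditional ones: in $Z\leftarrow X_1\to X_2\to Y$, the covariate $X_1$ qualifies.

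\begin{theorem}\label{thm:ideal}
Let $G$ be a diagram as in Section 2.1 that has a valid set.
\begin{enumerate}
\item[(a)] If $G$ has no suppressor, then $X_O$ is ideal.
\item[(b)] If $G$ has a suppressor and an instrument, then every valid feature $S$ satisfies
\[
\sup_{\text{models}}\ \frac{\AV(S)}{\min_{S'\text{ valid}}\AV(S')}=\infty .
\]
\item[(c)] If $G$ has an ideal feature, then $X_A$ is ideal for some set $A$.
\end{enumerate}
In particular, a diagram with an instrument has an ideal feature if and only if it has no suppressor.
\end{theorem}

The criterion takes one graph search for each pair of covariates. Appending a new covariate whose only arrow points into $Z$ changes no suppressors. So for every diagram, the absence of suppressors is exactly the condition for an ideal feature to exist once such an instrument is also measured.

The proof is in Appendix \ref{app:ideal}. For adjustment sets, variance comparisons usually proceed by adding outcome predictors and then dropping instruments. That route is closed here, because adding $O$ to a valid feature may open a collider path. Instead we show that every valid feature can be simulated from $X_O$, in the following sense.

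\begin{lemma}\label{lem:weights}
Let $S$ be a valid feature and $C$ a valid set. Suppose that there are nonnegative functions $\omega_E$ of $X_C$, one for each stratum of $S$, with
\begin{equation}\label{eq:weights}
\sum_E\omega_E=1,\qquad \sum_E\omega_E\,\pi(E)=\pi(X_C),\qquad \E[\phi(Y^*)\mathbf 1_E]=\E[\phi(Y^*)\,\omega_E]
\end{equation}
for all $E$ and all functions $\phi$. Then $\AV(X_C)\le\AV(S)$.
\end{lemma}

\begin{proof}
Put $\xi_p=\sqrt{(1-p)/p}\;Y^1+\sqrt{p/(1-p)}\;Y^0$. Since $Y^*\ind Z\mid S$, expanding the variances gives
\[
\AV(S)=\Var(Y^1-Y^0)+\sum_E\Prob(E)\Var(\xi_{\pi(E)}\mid E),
\]
and likewise for $X_C$. By the third condition,
\[
\Prob(E)\Var(\xi_p\mid E)=\min_c\E[(\xi_p-c)^2\omega_E]\ge\E[\omega_E\Var(\xi_p\mid X_C)].
\]
The function
\[
p\mapsto\Var(\xi_p\mid X_C)=\tfrac{1-p}{p}\Var(Y^1\mid X_C)+\tfrac{p}{1-p}\Var(Y^0\mid X_C)+2\Cov(Y^1,Y^0\mid X_C)
\]
is convex. Take $p=\pi(E)$, sum over $E$, and apply Jensen's inequality with the first two conditions.
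\end{proof}

Without suppressors, such weights exist for $C=O$ and every valid $S$. With a suppressor and an instrument, any feature faces a dilemma. If it depends on the instrument, it suffers in models where the instrument nearly determines treatment. If it does not, it loses to a feature that uses the instrument to bring treated units into the strata where the outcome is poorly predicted. Section \ref{sec:three} shows this in the smallest of our examples.

\subsection{Beyond sets and trees}

The models behind Theorem \ref{thm:ideal}(b) may have poor overlap. The next result needs neither poor overlap nor an instrument.

A \emph{tree} is a feature whose strata are obtained from $\X$ by repeatedly splitting a cell into nonempty parts according to the value of one covariate. Every $X_A$ is a tree, and so is any rule that chooses the next adjustment variable from the values seen so far. Put $R^2(S)=\Var(\E[Y\mid S])/\Var(Y)$.

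\begin{theorem}\label{thm:gap}
For every $\epsilon\in(0,1)$ there is a diagram with $Y\in\{-1,1\}$, no instrument, and a number of binary covariates polynomial in $1/\epsilon$, with the following properties.
\begin{enumerate}
\item[(a)] Some valid set $C$ satisfies $\AV(X_C)\le\AV(S')$ for every valid tree $S'$ and every model.
\item[(b)] There are a valid feature $S$ and a nonempty open set of models, with all treatment probabilities within $\epsilon$ of $1/2$, in which every valid tree $S'$ has
\[
R^2(S')<\epsilon,\quad \AV(S')>4-\epsilon,\qquad\text{while}\qquad R^2(S)>1-\epsilon,\quad \AV(S)<\epsilon .
\]
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:valid}, in almost all of these models every invalid tree is biased. So no search over trees, however well informed, comes close to $S$. The proof, in Appendix \ref{app:gap}, amplifies a small gain that is computed exactly in Section \ref{sec:five}.

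\section{Vignettes}

\subsection{An instrument that improves precision}\label{sec:three}

Consider the diagram
\[
W\to Z\to Y\leftarrow U\to M\leftarrow V,
\]
with $U$ latent and $W,V,M$ binary. Every subset of the covariates is valid. Dropping $W$ from a set never increases the variance, and neither does adding $V$ or $M$ afterwards. Thus $\{V,M\}$ is a uniformly optimal adjustment set. However, $V$ is a suppressor and $W$ is an instrument.

Let $Y=U$ be a fair sign. Think of $M$ as an assay, which equals $U$ when $V=1$ and is stuck at $+1$ when $V=0$. For $\eta\le1/2$, let
\[
\Prob(V=0)=\Prob(W=1)=\eta,\qquad \Prob(Z=1\mid W=1)=\tfrac12,\qquad \Prob(Z=1\mid W=0)=\eta .
\]
The residual variance given $(V,M)$ comes entirely from the units with $V=0$, and few of them are treated. Since $\Prob(Z=1)\le3\eta/2$, formula \eqref{eq:null} gives $\AV(V,M)\ge2/3$.

Now pool all units with $V=0$ or $W=1$ into one stratum, and split the rest by $M$. The pooled stratum passes because it does not use $M$, and the other two pass because they pin every covariate. The pooled stratum has probability at most $2\eta$ and propensity between $1/4$ and $1/2$. The other two have no residual variance. Hence $\AV(S)\le32\eta/3$, and the optimal set is worse by a factor of at least $1/(16\eta)$. At $\eta=0.01$ the two variances are $0.681$ and $0.104$.

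If $W$ is removed from the diagram, the covariates are independent of $Z$, and $X$ itself is ideal by Lemma \ref{lem:weights}. So the instrument cannot simply be dropped from Theorem \ref{thm:ideal}(b).

\subsection{A partition that no tree can grow}\label{sec:five}

Take five binary covariates, $W\in\{1,2\}$ and $Q_1,Q_2,M_1,M_2\in\{-1,1\}$. Besides $Z\to Y$, the only arrows leave five parentless latent variables:
\[
U_0\to Z,W;\qquad U\to W,Q_1,Q_2;\qquad R_j\to Q_j,M_j\ \ (j=1,2);\qquad L\to M_1,M_2,Y .
\]
A stratum that pins everything it uses passes unless it uses all of $W,Q_j,M_j$ for some $j$. The following feature $S$, with ten strata, is therefore valid.
\begin{center}
\begin{tabular}{l|l}
Region & Split by\\\hline
$Q_1=-1,\ Q_2=-1$ & $M_1,M_2$\\
$W=1,\ Q_1=1$ & $M_2$\\
$W=2,\ Q_2=1$ & $M_1$\\
$W=1,\ Q_1=-1,\ Q_2=1$ & nothing\\
$W=2,\ Q_1=1,\ Q_2=-1$ & nothing
\end{tabular}
\end{center}
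It is not a tree, since no covariate is used by every stratum. Let $C=\{Q_1,Q_2,M_1,M_2\}$. Lemma \ref{lem:tree} in Appendix \ref{app:gap} shows that $X_C$ is at least as good as every valid tree in every model.

Here is a degenerate model in which $S$ does better. Let $Z$ be a fair coin, let $Y,R_1,R_2,\zeta,\zeta_1,\zeta_2$ be fair signs, let $J$ be uniform on $\{1,2\}$, and let $K$ equal $0,1,2$ with probabilities $\frac9{10},\frac1{20},\frac1{20}$. All of these are independent. Put $U=(J,\zeta)$ and $L=(Y,K,\zeta_1,\zeta_2)$, and set
\[
Q_J=\zeta R_J,\qquad Q_{3-J}=\zeta,\qquad
W=\begin{cases}3-J&\text{if }\zeta=1,\\ J&\text{if }\zeta=-1,\end{cases}
\qquad
M_j=\begin{cases}\zeta_1&\text{if }K=0,\\ Y&\text{if }K=j,\ R_j=1,\\ \zeta_j&\text{otherwise.}\end{cases}
\]
Write $\delta=1/40$, and take densities with respect to uniform laws. Given $(R_1,R_2)=(r_1,r_2)$, the vectors $(Y,M_1,M_2)$ and $(Q_1,Q_2)$ are independent, with densities
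\[
1+\tfrac9{10}m_1m_2+\delta y\,[m_1(1+r_1)+m_2(1+r_2)]\qquad\text{and}\qquad 1+\tfrac12(r_1+r_2)q_1q_2 .
\]
Averaging over $r_1$ and $r_2$, the density of $(Y,X_C)$ is
\[
1+\tfrac9{10}m_1m_2+\delta y\,(m_1+m_2)\left(1+\tfrac12q_1q_2\right).
\]
It follows that $(Q_1,Q_2)$ is uniform and that
\[
\E\left[\E(Y\mid X_C)^2\mid Q_1,Q_2\right]=\tfrac{20}{19}\,\delta^2\left(1+\tfrac12Q_1Q_2\right)^2 .
\]
Thus $R^2(X_C)=\frac{20}{19}\cdot\frac54\,\delta^2$.

On the first region of the table, $S$ agrees with $X_C$ and contributes $\frac14\cdot\frac{20}{19}\cdot\frac94\,\delta^2=\frac{45}{76}\delta^2$ to $R^2(S)$. The second region is determined by $(U,R_1)$, so it is independent of $(Y,M_2)$, and on it $\E(Y\mid S)=\delta M_2$. Its probability is $\frac14+\frac18$, from the cases $(J,\zeta)=(2,1)$ and $(J,\zeta,R_1)=(1,-1,-1)$. The third region is symmetric, and the last two have probability zero. Therefore
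\begin{equation}\label{eq:ab}
a:=R^2(X_C)=\tfrac{50}{38}\,\delta^2,\qquad b:=R^2(S)=\left(\tfrac{45}{76}+\tfrac34\right)\delta^2=\tfrac{51}{38}\,\delta^2 .
\end{equation}
The gain has a simple source. When $Q_1=Q_2=1$, the value of $W$ points to a measurement $M_j$ with $R_j=1$, and $S$ reads that measurement. Yet no single stratum conditions on all of $W$, $Q_j$ and $M_j$.

\subsection{Diagrams that have an ideal regression}

If there are no latent variables, or if every covariate is an ancestor of $Z$ or $Y$, then $\partial A$ does not depend on $A$ and there are no suppressors. These are the two cases in which \citet{ssr} obtain a uniformly optimal set. In our setting, Theorem \ref{thm:ideal}(a) extends its optimality to all valid features.

The theorem also covers diagrams in which the covariates cannot all be used together. Write $\leftrightarrow$ for a latent common parent, and consider $Z\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow Y$. The pair $\{X_1,X_2\}$ is not admissible, so $X_1$ is not a suppressor, and $X_2$ is ideal.

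\subsection{Features that induce collider bias}

In the diagram $X_1\to Z\to Y\leftarrow X_2$, \citet{hh} observe that stratifying on $\min(X_1,X_2)$ creates bias, and they ask how often learned features will do the same. Here a stratum passes exactly when it is a rectangle $E_1\times E_2$. So the leaves of a tree are always safe. A feature with even one non-rectangular stratum is biased in almost every model.

\section{Discussion}

\subsection{Familiar results revisited}

\subsubsection*{Instruments and prognostic scores.}
A standard lesson, drawn by \citet{hh} from their variance calculations, is to stratify on outcome predictors and to avoid instruments. Theorem \ref{thm:ideal}(a) supports this lesson against every valid competitor when there are no suppressors. In Section \ref{sec:three} it fails by an arbitrary factor. The lower bound there applies to every function of $(V,M)$, including the prognostic score of \citet{hansen}. This does not conflict with the overlap optimality of prognostic scores found by \citet{clivio}, which concerns a different criterion and a particular family of scores.

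\subsubsection*{Optimal adjustment sets.}
\citet{rs} note that adjustment for the optimal set need not be semiparametrically efficient, because a diagram implies independences that adjustment ignores. Our examples exploit such independences. What they add is that an ordinary stratification estimator can exploit them, with an unbounded gain. Hence the existence of a uniformly optimal set, the subject of \citet{runge} and \citet{uo}, does not settle the existence of an ideal regression.

\subsubsection*{The principal deconfounding function.}
\citet{hh} propose the conditional expectation of the propensity score given the two outcome regressions as a minimal control. It need not have the fewest strata. In $Z\leftarrow X_1\to X_2\to Y$, with $X_1$ binary and $X_2$ ternary, it takes three values in almost every model, while $X_1$ is valid and takes two. Corollary \ref{cor:min} gives the minimum among valid features.

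\subsection{What is not settled}

A diagram with a suppressor and no instrument may have an ideal feature, as at the end of Section \ref{sec:three}. It may also have none, as Section \ref{sec:five} and Theorem \ref{thm:ideal}(c) show. We have no criterion that separates these cases.

Our comparisons concern the leading term of the variance, and so omit the finite-sample cost of extra strata. They also assume finite state spaces and pre-treatment covariates. Finally, the diagrams in Theorem \ref{thm:gap} are very large. They show that no general bound links the best tree to the best feature, and say nothing about the size of the gap in a typical application.

\appendix

\section{Proof of Theorem \ref{thm:valid}}\label{app:valid}

\subsection{Sufficiency}

Suppose that $E$ passes and uses the set $A$. The joint law of the nodes in $T_A$, with $Y^*$ in place of $Y$ and restricted to $E$, is a product of factors that each involve one family or one block. Once the pinned values are substituted, each factor involves at most one component of $\Gamma(E)$. So the components are independent given $E$. The set $D_A$ lies in the component of $Y$, and each member of $\partial A$ is pinned or lies in that component. Hence
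\begin{equation}\label{eq:sound}
A\text{ is admissible}\qquad\text{and}\qquad Z\ind(Y^*,X_{\partial A})\mid E .
\end{equation}
Thus 1 implies 2, and 2 implies 3 by the usual adjustment argument.

\subsection{Necessity for a single stratum}

Fix any latent state spaces and a nonempty $E\subseteq\X$. Let $\nu$ denote expectation under the uniform law on those configurations of all nodes that have $X\in E$. A node is unused exactly when, under $\nu$, it is uniform and independent of all the others.

Let $\mathcal L_v$ be the linear space of functions $\theta_v(x_{\fa(v)})$ whose average over $x_v$ does not depend on the parents. It contains every function of $x_v$ alone. Its positive elements form an open set and are the positive multiples of tables. Write $\theta_I=\prod_{v\in I}\theta_v$.

\begin{lemma}\label{lem:cross}
Let $F$ be $Z$ or $Y$, and let $(I,J)$ be a partition of the nodes such that
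\begin{equation}\label{eq:split}
\nu(F^i\theta_I\theta_J)=\nu(F^i\theta_I)\,\nu(\theta_J),\qquad i=0,1,
\end{equation}
for all $\theta_v\in\mathcal L_v$. Then $X_I\ind X_J$ under $\nu$, and $F\in I$. Moreover, no arrow from an unpinned node to an ancestor of $F$ or of a used covariate crosses the partition.
\end{lemma}

\begin{proof}
Independence follows from $i=0$, taking each $\theta_v$ to be a function of $x_v$. If $F\in J$, take $i=1$, $\theta_F=F$ and all other factors equal to $1$. This gives $\nu(F^2)=\nu(F)^2$, which is false.

Suppose that the last assertion fails. Choose a shortest directed path $u\to v_0\to\dots\to v_k$ such that $u$ is unpinned, the first arrow crosses, and $v_k$ is used or is $F$. By minimality $v_0,\dots,v_{k-1}$ are unused, and hence unpinned. By minimality again, $v_0,\dots,v_k$ all lie on one side.

Choose $g(x_u)$ with $\nu(g)=0<\nu(g^2)$. Choose functions $h_j(x_{v_j})$ with uniform average zero, nonzero for $j<k$. Put
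\[
\theta_u=g,\qquad\theta_{v_0}=gh_0,\qquad\theta_{v_j}=h_{j-1}h_j\quad(1\le j\le k).
\]
For the other nodes $w$ on the side of $v_0$, let $\theta_w=f_w(x_w)$ be arbitrary. For the other nodes on the side of $u$, let $\theta_w=1$.

If $v_k=F$, then $u\in J$. Take $i=1$, $f_w=1$ and $h_k=F-\nu(F)$. The right side of \eqref{eq:split} contains the factor $\nu(g)=0$, while the left side is $\nu(g^2)\prod_{j\le k}\nu(h_j^2)>0$.

If $v_k$ is used, take $i=0$. The right side again vanishes, and the left side is
\[
\nu(g^2)\prod_{j<k}\nu(h_j^2)\cdot\nu\Big(h_k\prod_wf_w\Big).
\]
So the last factor vanishes for all $h_k$ and $f_w$. Together with $X_I\ind X_J$, this makes $v_k$ uniform and independent of all other nodes, a contradiction.
\end{proof}

For a function $f$, put $\Phi_f=\nu(f\prod_v\theta_v)$. This polynomial is linear in each $\theta_v$. Let $\beta$ be the greatest common divisor of $\Phi_1$ and $\Phi_Z$, scaled to equal $1$ when every $\theta_v=1$, and write $\Phi_1=\alpha\beta$ and $\Phi_Z=\alpha'\beta$.

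A factor of a nonzero polynomial that is homogeneous in each $\theta_v$ is itself homogeneous in each $\theta_v$. So there is a partition $(I,J)$ of the nodes such that $\alpha$ and $\alpha'$ are multilinear in $(\theta_v)_{v\in I}$ and $\beta$ is multilinear in $(\theta_v)_{v\in J}$. Setting one group of arguments equal to $1$ gives
\[
\alpha=\nu(\theta_I),\qquad\alpha'=\nu(Z\theta_I),\qquad\beta=\nu(\theta_J).
\]
Thus Lemma \ref{lem:cross} applies with $F=Z$.

Let $A$ be the set used by $E$. Summing out the nodes outside $\an(A\cup\{Z\})$ in reverse topological order shows that, for each such $v$, the average of $\theta_v$ divides both $\Phi_1$ and $\Phi_Z$. Hence
\begin{equation}\label{eq:I}
I\subseteq\an(A\cup\{Z\}).
\end{equation}
Call $E$ \emph{open} if some arrow leads from an unpinned node of $I$ to a node of $J\cap\an(Y)$. A \emph{null model} is one in which the table of $Y$ ignores $Z$.

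\begin{lemma}\label{lem:open}
\begin{enumerate}
\item[(i)] If $E$ is not open, then it passes.
\item[(ii)] If $\Cov(Z,Y\mid E)=0$ in every null model, then $E$ is not open.
\item[(iii)] The propensity $\pi(E)$, as a function of the null model, determines $I$, the $\nu$-law of $X_I$, and whether $E$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each block lies on one side of the partition, since $X_I\ind X_J$. For $v\in\an(A\cup\{Z\})$, the unpinned members of $\fa(v)$ lie on one side by Lemma \ref{lem:cross}. Any other $v\in T_A$ lies in $J\cap\an(Y)$ by \eqref{eq:I}, and so has no unpinned parent in $I$. Thus no edge of $\Gamma(E)$ crosses the partition, while $Z\in I$ and $Y\in J$.

(ii) The identity $\Phi_1\Phi_{ZY}=\Phi_Z\Phi_Y$ holds on an open set, and hence identically. Since $\alpha$ and $\alpha'$ are coprime, $\alpha$ divides $\Phi_Y$. The quotient does not involve $\theta_v$ for $v\in I$, so $\Phi_Y=\nu(\theta_I)\,\nu(Y\theta_J)$. Apply Lemma \ref{lem:cross} with $F=Y$ and the two sides exchanged.

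(iii) We have $\pi(E)=\alpha'/\alpha$ in lowest terms, and $\alpha=1$ when every $\theta_v=1$. So $\pi(E)$ determines $\alpha$. In turn $\alpha$ determines $I$ and the law of $X_I$, and hence which nodes of $I$ are pinned.
\end{proof}

\subsection{Biases cannot cancel}

Suppose that $S$ is unbiased in every null model with the given latent state spaces. Take such a model and multiply the probabilities of $Z=1$ in the table of $Z$ by $t\in(0,1]$. This multiplies each $\pi(E)$ and each $\Cov(Z,Y\mid E)$ by $t$. The treatment effect is zero, so
\[
\sum_E\frac{\Prob(E)\Cov(Z,Y\mid E)}{\pi(E)\,(1-t\pi(E))}=0\qquad\text{for all }t\in(0,1].
\]
The functions $t\mapsto1/(1-tp)$, for distinct $p$, are linearly independent. So $\sum\Prob(E)\Cov(Z,Y\mid E)$ vanishes over each group of strata with a common propensity.

Fix a stratum $E_0$. Let $\bar E$ be the union of the strata whose propensity equals $\pi(E_0)$ in every null model. Propensities are rational functions of the tables, so in a dense set of null models no other stratum has that propensity. In those models $\Cov(Z,Y\mid\bar E)=0$, because the propensity is constant across the strata in $\bar E$. By continuity this holds in every null model. Now $\bar E$ is not open by Lemma \ref{lem:open}(ii), $E_0$ is not open by (iii), and $E_0$ passes by (i). Thus 3 implies 1.

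The same argument shows that the bias of an invalid feature is a nonzero rational function of the tables, whatever the latent state spaces. It therefore vanishes only on a set of measure zero. Since $\X$ has finitely many partitions, the last assertion follows. \qed

\section{Proof of Theorem \ref{thm:ideal}}\label{app:ideal}

We repeatedly use one observation: if $t\in T_A$ and $\fa(t)$ meets $D_A$, then $\fa(t)\subseteq D_A\cup\partial A$.

\subsection{Part (a): no suppressors}

\begin{lemma}\label{lem:struct}
Suppose that $G$ has no suppressor.
\begin{enumerate}
\item[(i)] If $v\in O$ and $t\in T_v\setminus T_\varnothing$, then $\fa(t)$ meets $D_v$.
\item[(ii)] The set $O$ is admissible.
\item[(iii)] If $A$ is admissible, then $\partial A=O\cap T_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\partial\{v\}\subseteq O$ for $v\in O$. Indeed, if $p\in\partial\{v\}$ then $T_{\{v,p\}}=T_v$. So $\{v,p\}$ is admissible and $p\in\partial\{v,p\}$. As $p$ is not a suppressor, $p\in O$.

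(i) A covariate $p\in O\setminus T_\varnothing$ has no child in $T_p$ and is adjacent to $D_p$. So its own family meets $D_p$. This settles the case $t=v$. For the other $t$, use reverse topological order. Such a $t$ has a child in $T_v\setminus T_\varnothing$, whose family meets $D_v$ by induction. Hence $t\in D_v\cup\partial\{v\}$. If $t\in D_v$ we are done. Otherwise $t\in O\setminus T_\varnothing$, so $\fa(t)$ meets $D_t\subseteq D_v$.

(ii) Let $B\subseteq O$, and put $D'=D_\varnothing\cup\bigcup_{v\in B}D_v\subseteq D_B$. We claim that if $t\in T_B$ and $\fa(t)$ meets $D'$, then $\fa(t)\subseteq D'\cup O$. If $t\in T_\varnothing$, this follows from the observation above, because $t$ belongs to every $T_v$. Otherwise $t\in T_v\setminus T_\varnothing$ for some $v\in B$, and it follows from (i). Hence
\begin{equation}\label{eq:DB}
D_B=D_\varnothing\cup\bigcup_{v\in B}D_v,\qquad\partial B\subseteq O .
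\end{equation}
In particular, $Z\notin D_O$.

(iii) Put $B=O\cap T_A$. By \eqref{eq:DB} and the definition of $O$, we have $\partial B=B$. It is therefore enough to show that no $t\in T_A\setminus T_B$ has a family meeting $D_B$, since then $D_A=D_B$ and $\partial A=\partial B$.

Suppose that there is such a $t$. It is an ancestor of a member of $A$. Let $w$ be the first covariate on a directed path from $t$ to that member, possibly $t$ itself. Then $w\in T_A\setminus T_B$, so $\{w\}$ is admissible and $w\notin O$. That is, $w\notin\partial\{w\}$. By \eqref{eq:DB}, $\fa(t)$ meets $D_\varnothing$, or it meets $D_u$ for some $u\in B$. Following the latent path from $t$ to $w$ gives $w\in\partial\{w\}$ in the first case, which is impossible. In the second case it gives $w\in\partial\{u,w\}$. The set $\{u,w\}\subseteq T_A$ is admissible, so $w$ is a suppressor, a contradiction.
\end{proof}

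By the lemma, $O=\partial O$ is a valid set. Fix a model and a value $o$ of $X_O$. Define a law $\kappa_o$ for all nodes except $Y$ in three steps.
\begin{enumerate}
\item Set $X_O=o$.
\item Draw the remaining nodes of $T_\varnothing$ from their conditional law given $X_N=o_N$.
\item Draw all other nodes from their tables, in topological order.
\end{enumerate}
The mass function of $\kappa_o$ is the product of the tables of all nodes outside $\{Y\}\cup(O\setminus N)$, divided by $\Prob(X_N=o_N)$.

Let $A$ be admissible, and put $B=\partial A=O\cap T_A$. We claim that
\begin{equation}\label{eq:sim}
\text{the nodes of }T_A\setminus D_A\text{ have the same law under }\kappa_o\text{ as under }\Prob(\,\cdot\mid X_B=o_B).
\end{equation}
To see this, sum out the nodes outside $T_A$ from both laws. Up to constants, what remains in each case is a product of tables of nodes in $T_A\setminus\{Y\}$. The two products differ only in the tables of $B\setminus N$. The families of those nodes meet $D_A$, by Lemma \ref{lem:struct}(i), and any table whose family meets $D_A$ involves only $D_A\cup B$. So after summing out $D_A$, both laws are proportional to the product of the tables whose families miss $D_A$. This proves \eqref{eq:sim}. Taking $A=O$ gives $\kappa_o(Z=1)=\Prob(Z=1\mid X_O=o)$.

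Now let $S$ be valid, and put $\omega_E(o)=\kappa_o(X\in E)$. These weights sum to one. Let $A$ be the set used by a stratum $E$, and $B=\partial A$. By \eqref{eq:sound} and \eqref{eq:sim},
\[
\omega_E(o)=\Prob(E\mid X_B=o_B),\qquad \kappa_o(X\in E,\,Z=1)=\Prob(E,\,Z=1\mid X_B=o_B)=\pi(E)\,\omega_E(o).
\]
Summing the second identity over $E$ gives the second condition in \eqref{eq:weights}. Since $B$ separates $D_A$ from the rest of $\M_A$, we have $Y^*\ind\mathbf 1_E\mid X_B$. With the first identity, this gives the third condition. Lemma \ref{lem:weights} now yields $\AV(X_O)\le\AV(S)$. \qed

\subsection{Part (b): a suppressor and an instrument}

Label two values of each covariate and of $Y$ by $0$ and $1$. Let $\sigma^2>0$ be the variance of $Y$ when it is uniform on its two labelled values. No other law on these two values has a larger variance. The next lemma adapts the parity construction of \citet{gp}.

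\begin{lemma}\label{lem:chain}
Let $A$ be admissible and $p\in\partial A\setminus\partial\{p\}$. There are distinct covariates $e_1,\dots,e_k\in\partial A\setminus\{p\}$, with $k\ge1$, that have the following property. For any independent bits $\beta_0,\dots,\beta_k$ and Boolean functions $f_1,\dots,f_k$, there is a degenerate null model in which
\[
Y=\beta_0,\qquad X_{e_j}=f_j(\beta_{j-1},\beta_j),\qquad X_p=\beta_k .
\]
The other covariates can be made independent of these bits and of each other, with any laws.
\end{lemma}

\begin{proof}
For a measured node $e$, let $\Lambda(e)$ be the set of latent nodes that have a directed path to $e$ through latent nodes only. Call $e$ and $e'$ \emph{siblings} if $\Lambda(e)$ meets $\Lambda(e')$. Let $\Delta$ consist of $Y$ and the measured nodes joined to it by chains of siblings within $T_A$. Put $D'=\{Y\}\cup\bigcup_{e\in\Delta}\Lambda(e)$.

For $e\in T_A$, a nonempty $\Lambda(e)$ is connected in $\M_A$ and adjacent to $e$. So $D'\subseteq D_A$. It follows that $Z\notin\Delta$ and $\Delta\setminus\{Y\}\subseteq\partial A$.

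Conversely, suppose that $t\in T_A$ and $\fa(t)$ meets $D'$. Let $e$ be the first measured node on a directed path from $t$ within $T_A$, possibly $t$ itself. The latent members of $\fa(t)$ lie in $\Lambda(e)$, so $e\in\Delta$. Hence $D_A=D'$. Moreover, each member of $\partial A$ either belongs to $\Delta$ or has a directed path with latent interior to a member of $\Delta$.

So there is a chain of distinct siblings $Y=e_0,e_1,\dots,e_k$, not containing $p$, such that $p$ is a sibling of $e_k$ or has such a path to $e_k$. If $k=0$ then $p\in\partial\{p\}$, so $k\ge1$. For $j<k$, generate $\beta_j$ at a node of $\Lambda(e_j)\cap\Lambda(e_{j+1})$. Generate $\beta_k$ at a node of $\Lambda(e_k)\cap\Lambda(p)$ in the first case, and at $p$ itself in the second. Let each latent node store all the bits that it has to relay.
\end{proof}

Let $w$ be an instrument, and let $v$ be a suppressor with partner $u$. Put $A=\{u,v\}$. Note that $w\in T_\varnothing$, so that $w\notin\partial\{w\}=N$. Let $S$ be valid and $0<\eta\le1/2$. In each case below we give a degenerate null model and apply \eqref{eq:null}. The conclusion for positive models follows by continuity.

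\medskip\noindent\textbf{Case I: $S$ depends on $w$.}
Some two points of $\X$ differ only at $w$ and lie in different strata. Let $X$ be uniform on these points, with treatment probabilities $\eta$ and $1-\eta$. Let $Y$ be independent of $(X,Z)$, with variance $\sigma^2$. Then $\AV(S)=\sigma^2/(\eta(1-\eta))$. The valid feature $X_N$ is constant in this model, so $\AV(X_N)=4\sigma^2$. Let $\eta\to0$.

\medskip\noindent\textbf{Case II: $S$ does not depend on $w$, and $w\in\partial A$.}
Apply Lemma \ref{lem:chain} with $p=w$, fair bits, and every $f_j$ equal to addition modulo $2$. Make the other covariates constant and $Z$ an independent fair coin. Then $Y$ is independent of the covariates other than $w$, so $\AV(S)=4\sigma^2$. The valid feature $X_{\partial A}$ determines $Y$, so its variance is zero.

\medskip\noindent\textbf{Case III: $S$ does not depend on $w$, and $w\notin\partial A$.}
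Apply Lemma \ref{lem:chain} with $p=v$. Let $\beta_0,\dots,\beta_{k-1}$ be fair and $\Prob(\beta_k=0)=\eta$. Let $f_j$ be addition modulo $2$ for $j<k$, and let $f_k$ be multiplication. When $X_v=1$, the covariates $e_1,\dots,e_k$ are jointly uniform and determine $Y$. When $X_v=0$, the first $k-1$ of them are jointly uniform, the last is zero, and they are independent of $Y$.

Let $X_w$ be an independent bit with $\Prob(X_w=1)=\eta$, and make the other covariates constant. Let the treatment probability be $1/2$ when $X_w=1$ and $\eta$ otherwise. Then $S\ind Z$, $\Prob(Z=1)\le3\eta/2$, and $\E\Var(Y\mid S)\ge\E\Var(Y\mid X)=\eta\sigma^2$. Hence
\[
\AV(S)\ge\tfrac23\sigma^2 .
\]

To build a competitor, let $H=\{x:\ x_v=0\text{ or }x_w=1\}$. Let $C$ be the set of covariates in $T_v$ other than $v$ and $w$. Define $S'$ by splitting $H$ according to $X_C$, and splitting its complement according to all the covariates in $T_A$.

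Strata of the second kind pass because $A$ is admissible. A stratum of the first kind uses only covariates in $T_v$. It pins $\partial\{v\}$, because neither $v$ nor $w$ belongs to that set. So the component of $Y$ in its graph is contained in $D_v$, and it passes too. Thus $S'$ is valid.

Outside $H$, the feature $S'$ determines $Y$. For each value $c$ of $X_C$, the description of $e_1,\dots,e_k$ above gives
\[
\Prob(X_C=c,\,X_v=0)\le2\eta\,\Prob(X_C=c),\qquad\Prob(X_C=c,\,X_w=1)=\eta\,\Prob(X_C=c).
\]
So $X_w=1$ has conditional probability at least $1/3$ in each stratum inside $H$, and these strata have propensities in $[1/6,1/2]$. Since $\Prob(H)\le2\eta$,
\[
\AV(S')\le2\eta\cdot\tfrac{36}{5}\,\sigma^2 .
\]
Let $\eta\to0$. \qed

\subsection{Part (c): an ideal feature can be taken to be a set}

Let $S$ be ideal. By \eqref{eq:sound}, $Z\ind X_N\mid S$, so $\E[\pi(S)\mid X_N]=\pi(X_N)$. Consider the models in which $Y$ is independent noise. There, \eqref{eq:null}, the inequality $\AV(S)\le\AV(X_N)$ and the strict convexity of $1/(p(1-p))$ force $\pi(S)=\pi(X_N)$. Propensities do not involve the table of $Y$, so this equality holds in every model.

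Let $F_c=\{x:x_N=c\}$, and let $(I,J)$ be the partition attached to it in Appendix \ref{app:valid}. Relabelling values shows that the partition does not depend on $c$. For any stratum $E$ that meets $F_c$, the sets $E\cap F_c$ and $F_c$ have the same propensity function. By Lemma \ref{lem:open}(iii), they have the same $I$ and the same law of $X_I$. Since $X_I\ind X_J$, the set $E\cap F_c$ uses no node of $K=I\setminus N$.

Let $A$ consist of $N$ and the covariates on which $S$ depends. Each member of $A\setminus N$ is used by some $E\cap F_c$, and so lies outside $K$. Also $Z\in K$, and $Y\notin K$ by \eqref{eq:I}.

We claim that, once $N$ is deleted, no edge of $\M_A$ leaves $K$. For $t\in\an(N\cup\{Z\})$, the members of $\fa(t)\setminus N$ lie on one side, by Lemma \ref{lem:cross} for $F_c$. Any other $t\in T_A$ lies in $J$ by \eqref{eq:I}, and we must show that it has no parent in $K$. If $t$ is an ancestor of $Y$, this holds because $N$ is valid, so that $F_c$ is not open by Lemma \ref{lem:open}(ii). Otherwise $t$ is an ancestor of a covariate used by some $E\cap F_c$, and Lemma \ref{lem:cross} for that set applies.

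Hence $Z\ind(Y^*,X_A)\mid X_N$. So $A$ is valid and $\pi(X_A)=\pi(X_N)=\pi(S)$. Since $S$ is a function of $X_A$, Lemma \ref{lem:weights} with $\omega_E=\mathbf 1_E$ gives $\AV(X_A)\le\AV(S)$ in every model. \qed

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\subsection{Trees cannot improve on the optimal set}

\begin{lemma}\label{lem:tree}
Suppose that every arrow of $G_0$ leads from a latent node to a measured one, and that $Z$ and $Y$ share no parent. Let $C$ be the set of covariates that share no parent with $Z$. Then $C$ is valid, and $\AV(X_C)\le\AV(S)$ for every valid tree $S$ and every model.
\end{lemma}

\begin{proof}
Call two measured nodes siblings if they share a parent. Two sets of measured nodes that are disjoint and have no sibling pair between them are independent. In particular $Z\ind(Y^*,X_C)$, so $C$ is valid and $\pi(X_C)=\Prob(Z=1)$.

Each cell $E$ of the tree is a product set, and uses exactly the covariates split on so far. Call such a covariate \emph{exposed} in $E$ if it is joined to $Z$ by a chain of siblings that are all used by $E$. An exposed covariate stays exposed further down the tree. Call a split \emph{simulated} if its covariate is exposed in the resulting cells, and \emph{real} otherwise. The covariate of a real split belongs to $C$.

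Along the path from the root to $E$, let $\rho_E$ be the product of the probabilities $\Prob(\text{child}\mid\text{parent})$ over the simulated splits. Let $\tilde E$ be the event defined by the real splits. Put $\omega_E=\rho_E\mathbf 1_{\tilde E}$, a function of $X_C$. We verify \eqref{eq:weights} for the leaves.

At every split, the weights of the children sum to the weight of the parent. The same is true of $\omega_E\pi(E)$. For a simulated split this is the law of total probability. For a real split it holds because the propensity does not change: the unexposed used covariates are independent of $Z$ and the exposed ones. This gives the first two conditions.

Next we show by induction that $\Prob(E)=\rho_E\Prob(\tilde E)$. A simulated split clearly preserves this identity. All simulated splits concern exposed covariates, so $E$ and $\tilde E$ impose the same restrictions on the unexposed ones. By the independence just noted, the outcome of a real split has the same law given $E$ as given $\tilde E$. So a real split preserves the identity too.

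Finally, a leaf $E$ passes, so no exposed covariate is a sibling of $Y$. Otherwise the shared latent parents along the chain would connect $Z$ to $Y$ in $\Gamma(E)$. Hence $Y^*$ has the same law given $E$ as given $\tilde E$. This gives the third condition, and Lemma \ref{lem:weights} applies.
\end{proof}

\subsection{Amplification}

We follow the pattern of the polarization lemma of \citet{sv}. Take $mn$ copies of the diagram in Section \ref{sec:five}, arranged in $n$ rows of $m$. The copies share the nodes $Z,Y,U_0,L$ and are otherwise disjoint. No covariate is a parent of $Z$, so there is no instrument. Lemma \ref{lem:tree} gives part (a), with $C$ the set of all covariates other than the copies of $W$.

Let $S$ record the feature of Section \ref{sec:five} in every copy. Each of its strata pins everything it uses. A path from $U_0$ to $L$ in the graph of a stratum would have to run through a single copy, and there is no such path. So $S$ is valid.

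Let $Z$ be an independent fair coin and $Y$ a fair sign. For each row $i$, independently given $Y$, draw signs $Y_{i1},\dots,Y_{im}$ uniformly subject to $\prod_jY_{ij}=Y$. Run copy $(i,j)$ as in Section \ref{sec:five}, with $Y_{ij}$ in place of $Y$ and with its own independent auxiliary variables. The node $L$ stores $Y$, the $Y_{ij}$, and all copies of $K,\zeta_1,\zeta_2$.

The copies within a row are independent. So the conditional mean of $Y$ given the data from one row is the product of the conditional means of the $Y_{ij}$. By \eqref{eq:ab}, its second moment is $a^m$ for the data in $X_C$ and $b^m$ for the data in $S$.

For any data $H$, with $\mu=\E(Y\mid H)$, put
\[
B(H)=\sum_h\sqrt{\Prob(H=h\mid Y=1)\,\Prob(H=h\mid Y=-1)}=\E\sqrt{1-\mu^2}.
\]
Then $1-R^2(H)\le B(H)\le\sqrt{1-R^2(H)}$. The rows are independent given $Y$, so $B$ is multiplicative across them. Therefore
\[
1-R^2(X_C)\ge(1-a^m)^{2n}\ge1-2na^m,\qquad 1-R^2(S)\le(1-b^m)^{n/2}\le e^{-nb^m/2}.
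\]

Put $\ell=\log(4/\epsilon)>1$. Let $m$ be the least integer with $(b/a)^m=(51/50)^m>24\ell/\epsilon$, and let $n=\lfloor2\ell b^{-m}\rfloor+1\le3\ell b^{-m}$. The number of covariates, $5mn$, is bounded by a polynomial in $1/\epsilon$. With these choices,
\[
R^2(X_C)<\epsilon/4,\qquad R^2(S)>1-\epsilon/4 .
\]

In this degenerate model, \eqref{eq:null} reads $\AV=4(1-R^2)$ for every valid feature. By Lemma \ref{lem:tree} and continuity, every valid tree has variance at least $\AV(X_C)$ here. So all the inequalities in part (b) hold strictly. There are only finitely many trees, so the inequalities persist in all positive models that are sufficiently close. \qed

\end{document}
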